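# Convergence of an iterative algorithm for systems of generalized variational inequalities without a sunny nonexpansive retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong proved strong convergence of a two-step iteration for a system of generalized variational inequalities whose constraint set is a sunny nonexpansive retract of a uniformly convex, 2-uniformly smooth Banach space. For the system treated in his proof, we extend the theorem to every closed convex set in a 2-uniformly smooth space, under a weaker condition on the parameters. As in his theorem, a solution is assumed to exist. The retraction is replaced by a mapping that always exists or, for separable sets, by finite-dimensional convex programs.

We also determine how far such an extension can go. Let $L_1,L_2\in(0,1)$ be Lipschitz bounds for the two mappings that define a solvable system. Convergent deterministic methods exist for all closed convex sets in all uniformly convex, 2-uniformly smooth spaces if and only if $L_1L_2\le 1/4$. For $L^p$ spaces, $1<p<\infty$, the threshold is $\Lambda_p^{-2}$, where $\Lambda_p$ is the best constant in a moment inequality. Strictly below it there is a dimension-free linear rate. Strictly above it the worst-case number of evaluations is exponential in the dimension.

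2020 Mathematics Subject Classification: 47J20, 47J25, 47H06, 46B20.

Key words and phrases: Accretive mapping; Relaxed cocoercive mapping; Variational inequality; Sunny nonexpansive retraction; Oracle complexity.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real smooth Banach space $E$ with normalized duality mapping $J$. Given $A_i,g_i:C\to E$ $(i=1,2)$ and $\rho,\eta>0$, we look for $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \rho A_1(y^*)+x^*-g_1(y^*),\,J(x-x^*)\rangle\ge0, & \forall x\in C,\\
\langle \eta A_2(x^*)+y^*-g_2(x^*),\,J(x-y^*)\rangle\ge0, & \forall x\in C.
\end{cases}
\tag{1.1}
$$

This is the system solved by the algorithm of Jeong [8]. His statement has test vectors $g_i(x)$ in place of $x$, a difference discussed in Remark 3.2. We write

$$T_1=g_1-\rho A_1,\qquad T_2=g_2-\eta A_2 .$$

In a Hilbert space with $g_1=g_2=I$, (1.1) is the system of Ceng, Wang and Yao [4]. The further choice $A_1=A_2$ gives the system of Verma [14], whose solutions with $x^*=y^*$ solve the classical variational inequality.

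Suppose that there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. Then (1.1) is equivalent to

$$x^*=Q_C(T_1y^*),\qquad y^*=Q_C(T_2x^*).\tag{1.2}$$

Jeong [8, Theorem 3.2] showed that a Mann-type iteration for (1.2) converges when $E$ is uniformly convex and 2-uniformly smooth, the $A_i$ are relaxed cocoercive, the $g_i$ are strongly accretive, all four mappings are Lipschitz, and their constants satisfy certain inequalities.

The same retraction underlies the work of Aoyama, Iiduka and Takahashi [1] on a single inequality. It also underlies the results on systems of Yao et al. [18], Zhu, Chang and Liu [19], Imnang [7], and Song and Ceng [13], the last in $q$-uniformly smooth spaces. Every convergence theorem for such systems that we know of assumes that $Q_C$ exists. Outside Hilbert spaces this is a severe restriction. In a smooth non-Hilbert space of dimension at least three, even the unit ball is not a nonexpansive retract [3].

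We remove this assumption. Suppose that (1.1) is solvable and that $T_i$ is $L_i$-Lipschitz.

* In a smooth reflexive space, every $C$ has a substitute for $Q_C$ with a constant $\Lambda\le2$. The substitute equals $Q_C$ when $Q_C$ exists, and the iteration converges if $\Lambda^2L_1L_2<1$ (Theorems 3.1 and 3.2).
* In a 2-uniformly smooth space, Jeong's conditions already imply this inequality. His theorem therefore holds for every closed convex set, without uniform convexity and with a rate at least as good as his (Theorem 3.3). For separable $C$, the iteration can be run with finite-dimensional convex programs (Theorem 3.4).
* In $L^p$, the best constant $\Lambda$ is the number $\Lambda_p$ of Definition 2.3. If $\Lambda_p^2L_1L_2>1$, there are sets on which every deterministic method needs exponentially many evaluations, and nonseparable sets on which none converges (Theorem 3.5). For Jeong's class of spaces and $L_1,L_2<1$, the exact condition is $L_1L_2\le1/4$ (Corollary 3.1).

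On retracts, anchored methods such as those of [13, 18] also handle merely nonexpansive $T_i$. We do not recover that case, and Theorem 3.5 shows that it cannot be extended to arbitrary $C$.

Several of our tools are borrowed. One-point extension by a minimax argument and a moment inequality is the classical route to Kirszbraun-type theorems; see Minty [9] and Wells and Williams [15]. The interpolation argument in Lemma 2.7 also follows [15]. The factor 2 for one-point Lipschitz extensions is well known [2]. The constant $c_p$ below is Franchetti's [6, 12]. Hiding a local perturbation from an algorithm is a standard device of complexity theory [10].

Section 2 contains the definitions and auxiliary estimates. Section 3 proves the convergence theorems and then their sharpness.

## 2. Preliminaries

For $s>1$, let $J_s(x)=\|x\|^{s-2}J(x)$, with $J_s(0)=0$. This mapping is odd and is the Gâteaux derivative of $\|x\|^s/s$. In $L^p$ it acts pointwise: $J_p(f)=|f|^{p-1}\operatorname{sgn}f$.

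The space $E$ is 2-uniformly smooth if its modulus of smoothness is $O(t^2)$. Such a space is smooth and reflexive. For $2\le p<\infty$, every $L^p$ space is 2-uniformly smooth and uniformly convex. A retraction $Q:E\to C$ is sunny if $Q(Qz+t(z-Qz))=Qz$ for all $z\in E$ and $t\ge0$.

**Definition 2.1.** Let $r,\omega,\xi>0$. A mapping $A:C\to E$ is

(i) $r$-strongly accretive if $\langle Ax-Ay,J(x-y)\rangle\ge r\|x-y\|^2$ for all $x,y\in C$;

(ii) $(\omega,\xi)$-relaxed cocoercive if $\langle Ax-Ay,J(x-y)\rangle\ge-\omega\|Ax-Ay\|^2+\xi\|x-y\|^2$ for all $x,y\in C$.

Put

$$\mathcal G_C=\{(z,x)\in E\times C:\ \langle z-x,J(c-x)\rangle\le0\ \text{ for all }c\in C\}.$$

Replacing $J$ by $J_s$ does not change this set, and it contains $(c,c)$ for every $c\in C$. A pair $(x^*,y^*)$ solves (1.1) exactly when

$$(T_1y^*,x^*)\in\mathcal G_C\quad\text{and}\quad(T_2x^*,y^*)\in\mathcal G_C.\tag{2.1}$$

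If $(z,x),(z',x')\in\mathcal G_C$, test each pair against the other and add. This gives

$$\|x-x'\|^s\le\langle z-z',J_s(x-x')\rangle,\qquad\text{hence}\qquad\|x-x'\|\le\|z-z'\|.\tag{2.2}$$

In particular, (1.1) has at most one solution if the $T_i$ are $L_i$-Lipschitz with $L_1L_2<1$.

**Definition 2.2.** Let $\Lambda\ge1$. A mapping $R:E\to C$, not necessarily continuous, is a *$\Lambda$-retraction* if

$$\|Rz-x'\|\le\Lambda\|z-z'\|\qquad\text{for all }z\in E\text{ and }(z',x')\in\mathcal G_C .$$

All random vectors below take finitely many values. For a random vector $X$, we write $\|X\|_s=(\mathbb E\|X\|^s)^{1/s}$, and $X'$ denotes an independent copy. We set

$$W_s(X)=\mathbb E\,[J_s(X-X')\mid X].$$

If $(Y',X')$ is an independent copy of $(Y,X)$, then the oddness of $J_s$ gives

$$\mathbb E\langle Y-Y',J_s(X-X')\rangle=2\,\mathbb E\langle Y,W_s(X)\rangle.\tag{2.3}$$

**Definition 2.3.** For $1<p<\infty$ and $q=p/(p-1)$, let

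$$\Lambda_p=\sup\frac{2\,\|X-\mathbb EX\|_p\,\|W_p(X)\|_q}{\|X-X'\|_p^p},\tag{2.4}$$

where the supremum is over all $m\ge1$ and all nonconstant random vectors $X$ in $\ell_p^m$.

The first four lemmas are known.

**Lemma 2.1** ([17]). If $E$ is 2-uniformly smooth with smoothness constant $K$, and $\kappa=2K^2$, then

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\kappa\|y\|^2,\qquad\forall x,y\in E.$$

Taking $x=0$ shows that $\kappa\ge1$. For such a space we put

$$\Lambda_*=\sqrt{\kappa(1+\kappa)/2}.$$

**Lemma 2.2** ([11]). A retraction $Q$ of a smooth space $E$ onto $C$ is sunny and nonexpansive if and only if $(z,Qz)\in\mathcal G_C$ for every $z\in E$.

**Lemma 2.3** ([16]). Let $d_n\ge0$ satisfy $d_{n+1}\le(1-t_n)d_n+t_n\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\varepsilon_n\to0$. Then $d_n\to0$.

**Lemma 2.4** ([5]). Let $f_1,\dots,f_N$ be real convex functions on a nonempty convex set $D$, and suppose that $\max_jf_j\ge b$ on $D$. Then there is a probability vector $\pi$ with $\sum_j\pi_jf_j\ge b$ on $D$.

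**Lemma 2.5.** Let $E$ be 2-uniformly smooth. Let $X$ be a random vector in $E$, and let $D$ be the convex hull of its values. Then

(a) $\min_{u\in D}\|X-u\|_2^2\le\frac\kappa2\|X-X'\|_2^2$;

(b) $\|X-X'\|_2\le\min\{\sqrt{1+\kappa},\,2-\frac1{2\kappa}\}\,\|X-z\|_2$ for every $z\in E$;

(c) $J$ is $\kappa$-Lipschitz.

*Proof.* (a) Translate so that the minimum is attained at $u=0$. Optimality gives $\mathbb E\langle c,JX\rangle\le0$ for all $c\in D$, so $\mathbb E\langle X',JX\rangle\le0$. Taking expectations in

$$\|X'\|^2\le\|X\|^2+2\langle X'-X,JX\rangle+\kappa\|X'-X\|^2$$

yields $2\|X\|_2^2\le\kappa\|X-X'\|_2^2$.

(b) By reflexivity, $\|X-z\|_2$ attains its minimum over $z\in E$. It suffices to treat a minimizer, which we translate to $0$. Then $\mathbb EJX=0$, and Lemma 2.1 gives $\|X-tX'\|_2^2\le(1+\kappa t^2)\|X\|_2^2$. Hence, for $t\in[0,1]$,

$$\|X-X'\|_2\le\big(\sqrt{1+\kappa t^2}+1-t\big)\|X\|_2 .$$

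Take $t=1$ and $t=1/\kappa$, and use $\sqrt{1+1/\kappa}\le1+1/(2\kappa)$.

(c) By convexity and two applications of Lemma 2.1,

$$
\begin{aligned}
\|y\|^2+2\langle x+h-y,Jy\rangle&\le\|x+h\|^2\\
&\le\|y\|^2+2\langle x-y,Jy\rangle+\kappa\|x-y\|^2+2\langle h,Jx\rangle+\kappa\|h\|^2 .
\end{aligned}
$$

Thus $2\langle h,Jy-Jx\rangle\le\kappa(\|x-y\|^2+\|h\|^2)$. Take the supremum over $\|h\|=\|x-y\|$. ∎

In the situation of the next lemma, the triangle inequality gives $\|G-B\|\le m+k$, which is the estimate used in [8]. The improvement will compensate for the missing retraction.

**Lemma 2.6.** Let $E$ be 2-uniformly smooth. Let $u,G,B\in E$ with $\|u\|=1$, and let $m,k\ge0$ satisfy

$$1-2\langle G,Ju\rangle+\kappa\|G\|^2\le m^2,\qquad 1-2\langle B,Ju\rangle+\kappa\|B\|^2\le k^2 .$$

Then

$$\|G-B\|^2\le\frac{1+\kappa}{2\kappa}\Big((m+k)^2-2+\frac2\kappa\Big).$$

*Proof.* By passing to a limit, we may assume $m,k>0$. Put

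$$t=\frac m{m+k},\qquad P=(1-t)G+tB,\qquad s=\langle P,Ju\rangle,\qquad\beta=\frac{1+\kappa}{2\kappa}\le1 .$$

Apply Lemma 2.1 to $\|P\|^2$ with base point $(1-t)G$, and to $\|G-B\|^2$ with base point $G$. The linear terms cancel in the combination

$$\|P\|^2+t(1-t)\|G-B\|^2\le(1-t)\|G\|^2+\kappa t\|B\|^2 .$$

By symmetry, the left side is also at most $\kappa(1-t)\|G\|^2+t\|B\|^2$. Average the two bounds and use the hypotheses. Since $(1-t)m^2+tk^2=mk$, we get

$$\|P\|^2+t(1-t)\|G-B\|^2\le\beta(mk-1+2s).$$

Now $\|P\|^2\ge s^2\ge2\beta s-\beta^2$, so

$$t(1-t)\|G-B\|^2\le\beta\big(mk-(1-\beta)\big).$$

Divide by $t(1-t)=mk/(m+k)^2\le1/4$, and note that $4(1-\beta)=2-2/\kappa$. ∎

**Lemma 2.7.** Let

$$c_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.$$

Then $c_p\le\Lambda_p\le2^{|1-2/p|}$. In particular, $\Lambda_2=1$, $\Lambda_p>1$ for $p\ne2$, and $\Lambda_p\to2$ as $p\to\infty$. Moreover, $\Lambda_p>c_p$ for $1<p<2$.

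*Proof.* On a finite probability space, consider the operator

$$(SH)(\omega)=\tfrac12\,\mathbb E_{\omega'}\big(H(\omega,\omega')-H(\omega',\omega)\big).$$

Its $L^1$ and $L^\infty$ norms are at most $1$. Its $L^2$ norm is at most $2^{-1/2}$, because its adjoint is $f\mapsto\frac12(f(\omega)-f(\omega'))$. By the Riesz–Thorin theorem, its $L^p$ and $L^q$ norms are at most $2^{-\min(1/p,1/q)}$. Apply this coordinatewise to

$$X-\mathbb EX=S(X-X'),\qquad W_p(X)=S\big(J_p(X-X')\big).$$

Since $\|J_p(X-X')\|_q=\|X-X'\|_p^{p-1}$, the upper bound follows.

If $X$ equals $1$ with probability $\alpha\in(0,1)$ and $0$ otherwise, then $W_p(X)=X-\alpha$. The quotient in (2.4) is then the expression maximized in $c_p$. By Hölder's inequality this expression is at least $1$, and strictly so if $p\ne2$ and $\alpha\ne\frac12$. For fixed $\alpha<\frac12$, it tends to $2(1-\alpha)$ as $p\to\infty$.

Finally, let $p<2$ and take a maximizing $\alpha\in(0,1)$. Split the atom at $0$ into two equal atoms at $\pm\delta$. The values of $W_p(X)$ become $1-\alpha+O(\delta^2)$ and $-\alpha\pm h+O(\delta^2)$, where

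$$h=\tfrac{1-\alpha}2(2\delta)^{p-1}+\alpha(p-1)\delta .$$

By Taylor's formula, $\|W_p(X)\|_q^q$ increases by $(b+o(1))\delta^{2p-2}$ with $b>0$. The quantities $\|X-\mathbb EX\|_p^p$ and $\|X-X'\|_p^p$ change by $O(\delta^p)$. Since $2p-2<p$, the quotient strictly increases for small $\delta$. ∎

The last lemma realizes the constant $\Lambda_p$ on polytopes.

**Lemma 2.8.** Let $1\le\Lambda<\Lambda_p$. There are integers $d,N$ and vectors $z,x_j,z_j\in\ell_p^d$ $(1\le j\le N)$ such that $D=\operatorname{conv}\{x_1,\dots,x_N\}$ contains $0$ and

$$(z_j,x_j)\in\mathcal G_D,\qquad\|z_j-z\|\le1,\qquad\min_{u\in D}\frac1N\sum_{j=1}^N\|x_j-u\|^p>\Lambda^p.\tag{2.5}$$

*Proof.* The hypothesis forces $p\ne2$. Choose $X$ in $\ell_p^m$ whose quotient in (2.4) exceeds $\Lambda$, and write $W=W_p(X)$. By (2.3),

$$\tau:=\mathbb E\langle X,W\rangle=\tfrac12\|X-X'\|_p^p>0,\qquad\|X-\mathbb EX\|_p>\Lambda\tau/\|W\|_q .$$

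For $\varepsilon>0$, put $Z=(1+\varepsilon)\tau J_q(W)/\|W\|_q^q$, where $J_q$ is the duality mapping of $\ell_q^m$. Then

$$\mathbb E\langle Z-X,W\rangle=\varepsilon\tau,\qquad\|Z\|_p=(1+\varepsilon)\tau/\|W\|_q .$$

Fix $\varepsilon$ so small and $N\ge2$ so large that

$$(1-1/N)\,\|X-\mathbb EX\|_p>\Lambda(\|Z\|_p+\varepsilon).\tag{2.6}$$

Let $(X_j,Z_j)$, $1\le j\le N$, be independent copies of $(X,Z)$ on a finite probability space $\Omega$. We work in $L^p(\Omega;\ell_p^m)\oplus_p\ell_p^N$, which is isometric to some $\ell_p^d$. Let $e_j$ be the unit vectors of $\ell_p^N$, and put $\mathbf 1=\sum_je_j$ and $\sigma=\operatorname{sgn}(p-2)$. For $M>0$, define

$$x_j=(X_j,\ \varepsilon e_j),\qquad z_j=(Z_j,\ \varepsilon e_j+M\sigma\mathbf 1),\qquad z=(0,\ M\sigma\mathbf 1).$$

Then $\|z_j-z\|\le\|Z\|_p+\varepsilon$, whatever the value of $M$.

For $c\in D$, the vector $x_j-c$ is a nonnegative multiple of $x_j-\sum_{k\ne j}a_kx_k$ for some probability vector $a=(a_k)_{k\ne j}$. We have

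$$\Big\langle z_j-x_j,\ J_p\Big(x_j-\sum_{k\ne j}a_kx_k\Big)\Big\rangle=h_j(a)+M\varepsilon^{p-1}\sigma\Big(1-\sum_{k\ne j}a_k^{p-1}\Big),\tag{2.7}$$

where

$$h_j(a)=\mathbb E\Big\langle Z_j-X_j,\ J_p\Big(X_j-\sum_{k\ne j}a_kX_k\Big)\Big\rangle .$$

The function $h_j$ is continuous and equals $\varepsilon\tau>0$ at the vertices of the simplex of probability vectors. The continuous function $\sigma(1-\sum a_k^{p-1})$ is nonnegative and vanishes only at these vertices. It is therefore bounded away from zero on the compact set $\{h_j\le0\}$. So for large $M$, (2.7) is nonnegative for all $a$ and $j$. This proves $(z_j,x_j)\in\mathcal G_D$.

Now let $u=\sum_kb_kx_k$ with $b$ a probability vector. Conditioning on $X_j$ gives

$$\|x_j-u\|\ge\Big\|X_j-\sum_kb_kX_k\Big\|_p\ge(1-b_j)\|X-\mathbb EX\|_p .$$

By convexity, $\frac1N\sum_j(1-b_j)^p\ge(1-1/N)^p$. In view of (2.6), we obtain (2.5) after dividing all the vectors by $\|Z\|_p+\varepsilon$. A common translation makes $x_1=0$. ∎

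## 3. Main results

We first construct the substitute for $Q_C$. It depends only on $E$ and $C$.

**Theorem 3.1.** Let $C$ be any nonempty closed convex subset of a smooth reflexive Banach space $E$. A $\Lambda$-retraction of $E$ onto $C$ exists in each of the following cases:

(i) $\Lambda=2$;

(ii) $E$ is 2-uniformly smooth and $\Lambda=\min\{\Lambda_*,\,2-\frac1{2\kappa}\}$;

(iii) $E$ is an $L^p$ space, $1<p<\infty$, and $\Lambda=\Lambda_p$.

No smaller constant works in (i) for all $E$ and $C$, or in (iii) for all $L^p$ spaces and all $C$. If $Q_C$ exists, then it is a $1$-retraction, and every $\Lambda$-retraction equals $Q_C$.

*Proof.* It suffices to find $s>1$ such that

$$\inf_{u\in C}\|X-u\|_s\le\Lambda\|Z-z\|_s\tag{3.1}$$

for every $z\in E$ and every random pair $(Z,X)$ with values in $\mathcal G_C$.

To see this, fix $z$ and finitely many $(z_j,x_j)\in\mathcal G_C$, and put

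$$f_j(u)=\|u-x_j\|^s-\Lambda^s\|z-z_j\|^s .$$

The continuous, convex, coercive function $\max_jf_j$ attains its minimum on $C$. If this minimum were positive, Lemma 2.4 would produce a random pair violating (3.1). Hence the weakly compact sets

$$\{u\in C:\|u-x'\|\le\Lambda\|z-z'\|\},\qquad(z',x')\in\mathcal G_C,$$

have the finite intersection property. Choose $Rz$ in their intersection.

We now verify (3.1).

(i) We have $\mathbb EX\in C$. By Jensen's inequality and (2.2),

$$\|X-\mathbb EX\|_2\le\|X-X'\|_2\le\|Z-Z'\|_2\le2\|Z-z\|_2 .$$

(ii) Lemma 2.5(b) improves the last factor to $2-\frac1{2\kappa}$. Parts (a) and (b) together give

$$\inf_{u\in C}\|X-u\|_2^2\le\frac\kappa2\|Z-Z'\|_2^2\le\Lambda_*^2\|Z-z\|_2^2 .$$

(iii) We may assume that $X$ is nonconstant. The quotient in (2.4) is at most $\Lambda_p$ for random vectors in any $L^p$ space. Indeed, $J_p$ is norm continuous, and the finitely many values of $X$ can be approximated by simple functions on a common partition. By (2.2) and (2.3),

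$$\|X-X'\|_p^p\le2\,\mathbb E\langle Z-z,W_p(X)\rangle\le2\|Z-z\|_p\|W_p(X)\|_q .$$

Multiplying by $\|X-\mathbb EX\|_p/\|X-X'\|_p^p$ gives $\|X-\mathbb EX\|_p\le\Lambda_p\|Z-z\|_p$.

For the optimality claims, let $1\le\Lambda<\Lambda_p$ and take the set $D$ of Lemma 2.8. A $\Lambda$-retraction onto $D$ would satisfy $\|Rz-x_j\|\le\Lambda$ for all $j$, contradicting (2.5). So (iii) is optimal. Since $\Lambda_p\to2$, so is (i).

If $Q_C$ exists, then $\mathcal G_C$ is its graph, by Lemma 2.2 and (2.2). Thus $Q_C$ is a $1$-retraction. Taking $z'=z$ in Definition 2.2 gives $R=Q_C$. ∎

From now on, $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$. For arbitrary $x_0,y_0\in C$, consider

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nR[g_1(y_n)-\rho A_1(y_n)],\\
y_{n+1}=R[g_2(x_{n+1})-\eta A_2(x_{n+1})].
\end{cases}
\tag{3.2}
$$

When $Q_C$ exists, this is exactly the algorithm of [8].

**Theorem 3.2.** Let $E$ be smooth, let $R$ be a $\Lambda$-retraction onto $C$, and let $T_i$ be $L_i$-Lipschitz with

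$$\vartheta:=\Lambda^2L_1L_2<1 .$$

If (1.1) has a solution $(x^*,y^*)$, then it is unique, and the sequences (3.2) converge strongly to it. For $n\ge1$,

$$\|x_n-x^*\|\le\|x_1-x^*\|\prod_{j=1}^{n-1}\big(1-(1-\vartheta)\alpha_j\big),\qquad\|y_n-y^*\|\le\Lambda L_2\|x_n-x^*\|.\tag{3.3}$$

*Proof.* Uniqueness was noted after (2.2). By (2.1) and Definition 2.2, for $n\ge1$,

$$\|y_n-y^*\|\le\Lambda\|T_2x_n-T_2x^*\|\le\Lambda L_2\|x_n-x^*\|$$

and

$$\|R(T_1y_n)-x^*\|\le\Lambda L_1\|y_n-y^*\|\le\vartheta\|x_n-x^*\|.$$

Hence $\|x_{n+1}-x^*\|\le(1-(1-\vartheta)\alpha_n)\|x_n-x^*\|$. This proves (3.3), and convergence follows from Lemma 2.3. ∎

The next theorem extends [8, Theorem 3.2] to all closed convex sets.

**Theorem 3.3.** Let $E$ be 2-uniformly smooth, with $\kappa=2K^2$, and let $C\subset E$ be any closed convex set with more than one point. For $i=1,2$, let $A_i$ be $(\omega_i,\xi_i)$-relaxed cocoercive and $\mu_i$-Lipschitz, and let $g_i$ be $r_i$-strongly accretive and $\lambda_i$-Lipschitz. With $\rho_1=\rho$ and $\rho_2=\eta$, put

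$$m_i=\sqrt{1-2r_i+\kappa\lambda_i^2},\qquad k_i=\sqrt{1-2\rho_i(\xi_i-\omega_i\mu_i^2)+\kappa\rho_i^2\mu_i^2},\qquad\theta_i=m_i+k_i .$$

Assume that (1.1) has a solution and that

$$\vartheta_*:=\frac{(1+\kappa)^2}4\Big(\theta_1\theta_2-2+\frac2\kappa\Big)<1.\tag{3.4}$$

Let $R$ be a $\Lambda_*$-retraction, which exists by Theorem 3.1. Then (3.2) converges strongly to the unique solution, and (3.3) holds with $\vartheta\le\vartheta_*$.

If $\theta_1\theta_2\le1$, then $\vartheta_*\le\theta_1\theta_2/\kappa$. In particular, the parameter conditions of [8, Theorem 3.2] imply (3.4).

*Proof.* For distinct $x,y\in C$, set

$$u=\frac{x-y}{\|x-y\|},\qquad G=\frac{g_i(x)-g_i(y)}{\|x-y\|},\qquad B=\rho_i\frac{A_i(x)-A_i(y)}{\|x-y\|}.$$

The hypotheses give

$$\langle G,Ju\rangle\ge r_i,\quad\|G\|\le\lambda_i,\quad\langle B,Ju\rangle\ge\rho_i(\xi_i-\omega_i\mu_i^2),\quad\|B\|\le\rho_i\mu_i .$$

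By Lemma 2.1, the radicands defining $m_i$ and $k_i$ dominate $\|u-G\|^2$ and $\|u-B\|^2$, so they are nonnegative. Put $b=2-2/\kappa\ge0$. Lemma 2.6 shows that $\theta_i^2\ge b$ and that $T_i$ is $L_i$-Lipschitz with

$$L_i^2=\frac{1+\kappa}{2\kappa}(\theta_i^2-b).$$

Since $(\theta_1\theta_2-b)^2-(\theta_1^2-b)(\theta_2^2-b)=b(\theta_1-\theta_2)^2\ge0$, we get

$$\Lambda_*^2L_1L_2=\frac{(1+\kappa)^2}4\sqrt{(\theta_1^2-b)(\theta_2^2-b)}\le\vartheta_*<1 .$$

Theorem 3.2 now applies.

If $\theta_1\theta_2\le1$, then $\theta_1\theta_2-b\le(1-b)\theta_1\theta_2=\frac{2-\kappa}\kappa\theta_1\theta_2$. Also,

$$(1+\kappa)^2(2-\kappa)=4-(\kappa-1)^2(\kappa+2)\le4 .$$

Together these give $\vartheta_*\le\theta_1\theta_2/\kappa$.

Finally, write $\delta_i=\xi_i-\omega_i\mu_i^2$. The conditions in [8] require $m_i<1$ and

$$|\kappa\mu_i^2\rho_i-\delta_i|<\sqrt{\delta_i^2-\kappa\mu_i^2m_i(2-m_i)} .$$

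Squaring gives $k_i^2<(1-m_i)^2$. So $\theta_i<1$ for $i=1,2$, and (3.4) follows. ∎

**Remark 3.1.** (i) The contraction factor obtained in [8] is $\theta_1\theta_2$. Under the same parameter conditions, Theorem 3.3 divides it by at least $\kappa$.

(ii) If $Q_C$ exists and $L_1L_2<1$, then solvability follows from the contraction principle applied to $Q_CT_1Q_CT_2$. For all other sets, solvability has to be assumed. Indeed, by Lemma 2.2 some $z$ is then not the first coordinate of any pair in $\mathcal G_C$, and the system with $T_1\equiv z$ has no solution.

**Remark 3.2.** The proof in [8] uses only the relations (1.2), which are equivalent to (1.1). If $C\subset g_i(C)$ for $i=1,2$, every solution of the system with test vectors $g_i(x)$ also solves (1.1), so our theorems apply to it.

Some such assumption is needed in [8] as well. In the Euclidean plane, take

$$C=\mathbb R\times\{0\},\qquad g_i(t,0)=(t,t/4),\qquad A_i=g_i-(-1,4),\qquad\rho=\eta=1 .$$

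The conditions of [8] hold with $m_i=k_i=\frac14$. With test vectors $g_i(t,0)$, each inequality for an unknown $(s,0)$ reads $st-s(s+1)\ge0$ for all $t$, and its only solution is $s=0$. The iteration, however, converges to $x^*=y^*=(-1,0)$, the solution of (1.1).

**Example 3.1.** Let $C$ be the probability simplex in $\ell_p^d$, with $d\ge3$ and $p\ne2$. A nonexpansive retraction onto $C$ would give, for each $t$, a point $u\in C$ with $\|u-e_j\|\le\|t\mathbf 1-e_j\|$ for all $j$. By averaging over permutations of the coordinates, $u=\mathbf 1/d$ would also have this property. That is impossible, because $(1-t)^p+(d-1)t^p$ has nonzero derivative at $t=1/d$. So $Q_C$ does not exist.

On the other hand, $(e_j+v,e_j)\in\mathcal G_C$ whenever $v_j\ge0$ and $v_k\le0$ for $k\ne j$. These vectors $v$ form a set with nonempty interior. Thus (1.1) can have solutions on this set at which the constraints are active, and which persist under small perturbations of the data.

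The mapping $R$ was obtained by compactness. For separable $C$ in a 2-uniformly smooth space, an explicit finite construction can be used instead. For a nonempty finite set $F\subset C$, and for $z\in E$ and $c\in F$, put

$$w_F(z,c)=2\kappa\max\Big\{\langle z-c,f\rangle-\frac{\|f\|^2}{1+\kappa}:\ f\in\operatorname{conv}\{J(v-c):v\in F\}\Big\}.$$

Let $R_Fz$ be any minimizer over $u\in\operatorname{conv}F$ of

$$\max_{c\in F}\big(\|u-c\|^2-w_F(z,c)\big).\tag{3.5}$$

Both optimization problems are convex programs over a simplex with $|F|$ vertices.

**Theorem 3.4.** Let $E$ be 2-uniformly smooth. Let $F_n\subset C$ be nonempty finite sets with $\operatorname{dist}(c,F_n)\to0$ for every $c\in C$. Suppose that (1.1) has a solution and that $T_i$ is $L_i$-Lipschitz with $\Lambda_*^2L_1L_2<1$, as is the case under the hypotheses of Theorem 3.3. Then, for any $x_0,y_0\in C$, the sequences

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nR_{F_n}(T_1y_n),\qquad y_{n+1}=R_{F_{n+1}}(T_2x_{n+1})$$

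converge strongly to the solution.

*Proof.* We first show that the minimum of (3.5) is at most $0$. Let $X$ be a random vector with values in $F$, and put $W=W_2(X)$ and $\Delta=\|X-X'\|_2$. By reflexivity, there is a function $Y$ of $X$ with $\|Y\|=\|W\|$ and $\langle Y,W\rangle=\|W\|^2$. By (2.3) and Lemma 2.5(b),

$$2\|W\|_2^2\le\|Y-Y'\|_2\,\Delta\le\sqrt{1+\kappa}\,\|W\|_2\,\Delta .$$

Hence $\|W\|_2^2\le(1+\kappa)\Delta^2/4$. Also $\mathbb E\langle X-z,W\rangle=\Delta^2/2$, by (2.3). The functional $f=-W$ is admissible in the definition of $w_F(z,X)$. Therefore, by Lemma 2.5(a),

$$\mathbb E\,w_F(z,X)\ge2\kappa\Big(\frac{\Delta^2}2-\frac{\Delta^2}4\Big)=\frac\kappa2\Delta^2\ge\min_{u\in\operatorname{conv}F}\|X-u\|_2^2 .$$

Since $X$ was arbitrary, Lemma 2.4 shows that the minimum of (3.5) cannot be positive. Thus

$$\|R_Fz-c\|^2\le w_F(z,c)\qquad\text{for all }c\in F .$$

Next let $(z',x')\in\mathcal G_C$. Choose $c\in F$ nearest to $x'$, and put $h=\|c-x'\|$. For $v\in F$ we have $\langle z'-x',J(v-x')\rangle\le0$, so Lemma 2.5(c) gives

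$$\langle z'-x',J(v-c)\rangle\le\kappa h\|z'-x'\| .$$

Write $z-c=(z-z')+(x'-c)+(z'-x')$. Then every admissible $f$ satisfies

$$\langle z-c,f\rangle\le(\|z-z'\|+h)\|f\|+\kappa h\|z'-x'\| .$$

Maximizing the resulting quadratic in $\|f\|$ gives

$$w_F(z,c)\le\Lambda_*^2(\|z-z'\|+h)^2+2\kappa^2h\|z'-x'\| .$$

Consequently,

$$\|R_Fz-x'\|\le\Lambda_*\|z-z'\|+(1+\Lambda_*)h+\kappa\sqrt{2h\|z'-x'\|}.\tag{3.6}$$

Apply (3.6) with $F=F_n$ to the two fixed pairs in (2.1). The last two terms tend to zero. With $\vartheta=\Lambda_*^2L_1L_2$, we obtain

$$\|y_n-y^*\|\le\Lambda_*L_2\|x_n-x^*\|+o(1),$$

$$\|x_{n+1}-x^*\|\le\big(1-(1-\vartheta)\alpha_n\big)\|x_n-x^*\|+\alpha_n\,o(1).$$

Lemma 2.3 completes the proof. ∎

We now show that in $L^p$ no other deterministic algorithm avoids the factor $\Lambda_p^2$.

A *method* on $C$ is a deterministic rule that generates points $w_1,w_2,\ldots\in C$. Each point may depend arbitrarily on $E,C,\rho,\eta,L_1,L_2$ and on the values of $A_i,g_i$ at the earlier points. All iterates and outputs are counted among the $w_k$.

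Fix $L_1,L_2\in(0,1)$. Call a system (1.1) *admissible* if it has a solution, $g_1=g_2=I$, $\rho=\eta=1$, and $T_i=I-A_i$ is $L_i$-Lipschitz. Its solution is then unique. Each $A_i$ is Lipschitz and $(1-L_i)$-strongly accretive, and hence relaxed cocoercive.

**Theorem 3.5.** Let $1<p<\infty$ and $L_1,L_2\in(0,1)$, and suppose that $\Lambda_p^2L_1L_2>1$.

(a) There are $d\in\mathbb N$, $\gamma>0$ and polytopes $C_n\subset\ell_p^{2dn}$ $(n\ge1)$ of uniformly bounded diameter with the following property. For every method on $C_n$, there is an admissible system for which all points $w_k$ with $k\le e^{\gamma n}/4$ are at distance greater than $1$ from both $x^*$ and $y^*$.

(b) There is a bounded closed convex set $C$ in a nonseparable $L^p$ space with the following property. For every method on $C$, there is an admissible system for which all points $w_k$ are at distance greater than $1$ from both $x^*$ and $y^*$.

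*Proof.* Put $\Lambda=(L_1L_2)^{-1/2}\in(1,\Lambda_p)$ and $a=\sqrt{L_1/L_2}$. Take $D,z,x_j,z_j$ from Lemma 2.8. For a probability space $(S,\nu)$, to be chosen below, let

$$\widetilde D=\{u\in L^p(S;\ell_p^d):u(t)\in D\text{ a.e.}\},$$

$$E=L^p(S;\ell_p^d)\oplus_pL^p(S;\ell_p^d),\qquad C=a\widetilde D\times\widetilde D .$$

Then $E$ is an $L^p$ space, and $C$ is closed and convex with diameter at most $(1+a)\operatorname{diam}D$.

For a measurable map $\varphi:S\to\{1,\dots,N\}$, put $x_\varphi(t)=x_{\varphi(t)}$ and $z_\varphi(t)=z_{\varphi(t)}$. Regard $z$ as a constant function, and define

$$H_\varphi(u)=z+\max\Big\{0,\ 1-\frac{\|u-x_\varphi\|}\Lambda\Big\}(z_\varphi-z),$$

$$T_1(au,v)=(aH_\varphi(v),\,0),\qquad T_2(au,v)=(0,\,H_\varphi(u)).$$

Since $\|z_\varphi-z\|\le1$, the mapping $H_\varphi$ is $1/\Lambda$-Lipschitz. Thus $T_1$ and $T_2$ have Lipschitz constants at most $a/\Lambda=L_1$ and $1/(a\Lambda)=L_2$.

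Let $x^*=(ax_\varphi,0)$ and $y^*=(0,x_\varphi)$. Then $T_1y^*=(az_\varphi,0)$ and $T_2x^*=(0,z_\varphi)$. Because $J_p$ acts pointwise, integrating the inequalities that express $(z_j,x_j)\in\mathcal G_D$ gives (2.1). So each $\varphi$ defines an admissible system.

Say that a point $(au,v)\in C$ *detects* $\varphi$ if $\|u-x_\varphi\|<\Lambda$ or $\|v-x_\varphi\|<\Lambda$. At a point that does not detect $\varphi$, the values of $T_1$ and $T_2$ are $(az,0)$ and $(0,z)$. Such a point is at distance at least $a\Lambda=1/L_2>1$ from $x^*$, and at least $\Lambda>1$ from $y^*$.

Run the given method with these constant values as answers, and call the resulting points $\bar w_1,\bar w_2,\dots$. They do not depend on $\varphi$. If none of $\bar w_1,\dots,\bar w_k$ detects $\varphi$, then by induction they are also the first $k$ points generated for the system defined by $\varphi$. It remains to find an undetected $\varphi$.

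(a) Let $S=\{1,\dots,n\}$ with the uniform measure, so that $E$ is isometric to $\ell_p^{2dn}$. Choose $\varphi(1),\dots,\varphi(n)$ independently and uniformly. For fixed $u\in\widetilde D$,

$$\|u-x_\varphi\|^p=\frac1n\sum_{t=1}^n\|u(t)-x_{\varphi(t)}\|^p .$$

The summands are independent and lie in $[0,(\operatorname{diam}D)^p]$. By (2.5), their means are at least $\Lambda^p+\delta$, where $\delta>0$ does not depend on $u$ or $n$. Hoeffding's inequality gives

$$\mathbb P\big(\|u-x_\varphi\|<\Lambda\big)\le e^{-\gamma n},\qquad\gamma=\frac{2\delta^2}{(\operatorname{diam}D)^{2p}} .$$

Each $\bar w_k$ therefore detects $\varphi$ with probability at most $2e^{-\gamma n}$. At least half of the maps $\varphi$ are detected by no $\bar w_k$ with $k\le e^{\gamma n}/4$.

(b) Let $S=\{1,\dots,N\}^\Gamma$, where $\Gamma$ is uncountable, with the product of the uniform measures. Each element of $E$ depends on only countably many coordinates. Hence some coordinate map $\varphi$ is independent of all the $\bar w_k$. If $u\in\widetilde D$ is independent of $\varphi$, then (2.5) gives

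$$\|u-x_\varphi\|^p=\int_S\frac1N\sum_{j=1}^N\|u(t)-x_j\|^p\,d\nu(t)>\Lambda^p .$$

So no $\bar w_k$ detects $\varphi$. ∎

**Corollary 3.1.** For $L_1,L_2\in(0,1)$, the following are equivalent.

(i) For every nonempty closed convex subset $C$ of every uniformly convex, 2-uniformly smooth Banach space, there is a method that converges strongly to the solution of each solvable system (1.1) in which $T_i$ is $L_i$-Lipschitz.

(ii) $L_1L_2\le\frac14$.

*Proof.* Suppose that $L_1L_2\le\frac14$. Theorem 3.1(ii) supplies a $\Lambda$-retraction with $\Lambda<2$. Then $\Lambda^2L_1L_2<1$, and (3.2) converges by Theorem 3.2.

Suppose that $L_1L_2>\frac14$. By Lemma 2.7, there is $p>2$ with $\Lambda_p^2L_1L_2>1$. Theorem 3.5(b) then contradicts (i). ∎

**Remark 3.3.** (i) In any $L^p$ space with $\Lambda_p^2L_1L_2<1$, the choice $\alpha_n=1$ gives linear convergence with ratio $\Lambda_p^2L_1L_2$, whatever the dimension and the set $C$. Theorem 3.5 shows that this range cannot be enlarged, except possibly at its endpoint. For $p\ne2$, we do not settle the case $\Lambda_p^2L_1L_2=1$, and we have no closed form for the supremum (2.4).

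(ii) Nonseparability is necessary in Theorem 3.5(b). If $E$ is separable, choose a dense sequence $((z_k,u_k),(z_k',v_k))$ in $\mathcal G_C\times\mathcal G_C$, and put

$$\varepsilon_k=\|z_k-T_1v_k\|+\|z_k'-T_2u_k\| .$$

For a solvable system, $\inf_k\varepsilon_k=0$. By (2.2),

$$\|u_k-x^*\|\le L_1\|v_k-y^*\|+\varepsilon_k,\qquad\|v_k-y^*\|\le L_2\|u_k-x^*\|+\varepsilon_k .$$

So the exhaustive search that retains the pair with the smallest $\varepsilon_k$ found so far converges whenever $L_1L_2<1$. Above the threshold, Theorem 3.5(a) rules out a dimension-free rate for this or any other method.

## References

[1] K. Aoyama, H. Iiduka and W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. **2006**, Article ID 35390.

[2] G. Basso, *Lipschitz extensions to finitely many points*, arXiv:1707.06593.

[3] R. E. Bruck, *A characterization of Hilbert space*, Proc. Amer. Math. Soc. **43** (1974), 173–175.

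[4] L. C. Ceng, C. Y. Wang and J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Res. **67** (2008), 375–390.

[5] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.

[6] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7) **4** (1990), 803–821.

[7] S. Imnang, *Viscosity iterative method for a new general system of variational inequalities in Banach spaces*, J. Inequal. Appl. **2013**, Article 249.

[8] J. U. Jeong, *Convergence of an iterative algorithm for systems of generalized variational inequalities*, Korean J. Math. **21** (2013), 213–222.

[9] G. J. Minty, *On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions*, Bull. Amer. Math. Soc. **76** (1970), 334–339.

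[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] S. Reich, *Asymptotic behavior of contractions in Banach spaces*, J. Math. Anal. Appl. **44** (1973), 57–70.

[12] E. Shargorodsky and T. Sharia, *Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces*, arXiv:2008.06925.

[13] Y. Song and L. Ceng, *A general iteration scheme for variational inequality problem and common fixed point problems of nonexpansive mappings in $q$-uniformly smooth Banach spaces*, J. Global Optim. **57** (2013), 1327–1348.

[14] R. U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res. **3** (1999), 65–68.

[15] J. H. Wells and L. R. Williams, *Embeddings and Extensions in Analysis*, Springer, 1975.

[16] X. L. Weng, *Fixed point iteration for local strictly pseudocontractive mapping*, Proc. Amer. Math. Soc. **113** (1991), 727–731.

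[17] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

[18] Y. Yao, M. A. Noor, K. I. Noor, Y. C. Liou and H. Yaqoob, *Modified extragradient methods for a system of variational inequalities in Banach spaces*, Acta Appl. Math. **110** (2010), 1211–1224.

[19] J. H. Zhu, S. S. Chang and M. Liu, *Algorithms for a system of general variational inequalities in Banach spaces*, J. Appl. Math. **2012**, Article ID 580158.
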